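# Shape Stability of Optimal Control Problems in Coefficients: the Unstable Exponents and a Sharp Density Condition

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kupenko and Manzo studied an optimal control problem in coefficients for an equation of $p$-Laplace type coupled with a Hammerstein equation. Their stability theorem for topologically admissible perturbations assumes that the domain is $p$-stable. We determine how this hypothesis can depend on $p$. For bounded domains $\Omega=\operatorname{int}\overline\Omega$ in $\mathbb R^N$, $N\ge2$, the possible sets of unstable exponents are exactly the countable unions of points and intervals in $(1,N]$. For star-shaped domains the same holds with $(1,N-1]$. If the exterior has density at least $c\,\omega(r)$ in all boundary balls of radius $r\le1$, with $\omega$ nondecreasing and slowly varying, the possible sets are exactly the countable sets of exponents $p\in(1,N)$ with $\int_0^1\omega(r)^{1/p-1/N}\,dr/r<\infty$. For $p\ge2$ and the model Hammerstein nonlinearity, the unstable exponents are those at which the control problem loses shape stability.

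## 1. Introduction

Our purpose is to find the limits of the shape stability theorem of Kupenko & Manzo [13], with respect to both the domain and the exponent. We consider their optimal control problem (OCP) with its model nonlinearity:

$$\int_D|z-z_d|^p\,dx\longrightarrow\inf \tag{1}$$

under the constraints

$$z+B\big(|y|^{p-2}y+|z|^{p-2}z\big)=g\quad\text{in }D, \tag{2}$$

$$-\operatorname{div}\big(\mathcal U[(\nabla y)^{p-2}]\nabla y\big)+|y|^{p-2}y=f\ \text{ in }\Omega,\qquad y\in W^{1,p}_0(\Omega),\quad\mathcal U\in U_{ad}. \tag{3}$$

Here $\Omega\subset\subset D$, $B$ is a positive linear operator, and $U_{ad}$ is a class of generalized solenoidal matrices. For perturbations in the sense of Dancer [5], Theorem 5.3 of [13] assumes that $\Omega$ is *$p$-stable*: the functions of $W^{1,p}(\mathbb R^N)$ that vanish outside $\overline\Omega$ must belong to $W^{1,p}_0(\Omega)$. Lipschitz domains have this property for all $p$. Two questions arise. How far can Lipschitz regularity be weakened? What does stability for some exponents imply for the others? Both concern the set

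$$\mathcal P(\Omega)=\{p\in(1,\infty):\ \Omega\text{ is not }p\text{-stable}\}.$$

For a fixed exponent, stability has been studied by Keldysh [12], Havin [8], Bagby [2], Hedberg [9], and Hedberg & Wolff [11]. Criteria and unstable examples are collected in [1, Chapter 11]. For recent work on uniform capacity conditions, see Grosjean, Lemenant & Mougenot [7]. A domain is $p$-stable exactly when the Wiener integral of its exterior diverges at $p$-quasi every boundary point. As $p$ grows, the integral diverges more easily, but fewer exceptional sets are allowed. The criterion therefore gives no monotonicity in $p$. Lindqvist [14] and Hedberg & Kilpeläinen [10] studied a different question, the continuity of $W^{1,p}_0(\Omega)$ with respect to $p$. We know of no earlier description of the sets $\mathcal P(\Omega)$.

We show that, for bounded domains $\Omega=\operatorname{int}\overline\Omega$, these sets are exactly the countable unions of points and intervals in $(1,N]$ (Theorem 6.1). Thus some domain is unstable precisely for the rational $p\le N$, whereas no domain is unstable precisely for the irrational $p\le N$.

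We then consider domains satisfying

$$|B_r(x)\setminus\overline\Omega|\ge c\,\omega(r)\,r^N\qquad\text{for all }x\in\partial\Omega,\ 0<r\le1, \tag{4}$$

where $c>0$ and $\omega$ is nondecreasing and slowly varying. For $p<N$, inserting the isocapacitary inequality into the Wiener integral gives stability when $\int_0^1\omega^{\frac{N-p}{N(p-1)}}\,dr/r=\infty$. This is not optimal. The sharp condition is

$$\int_0^1\omega(r)^{\frac{N-p}{Np}}\,\frac{dr}r=\infty. \tag{5}$$

Among the exponents for which (5) fails, only countably many can be unstable for a given domain, and these can be prescribed arbitrarily (Theorem 6.2). For example, let $N=3$, $p=2$ and $\omega(r)=(\log(e/r))^{-\gamma}$. The isocapacitary argument covers $\gamma\le3$, while the true range is $\gamma\le6$.

Section 3 identifies $\mathcal P(\Omega)\cap[2,\infty)$ with the set of exponents at which the OCP is unstable, by standard arguments. Section 4 proves the restrictions on $\mathcal P(\Omega)$, Section 5 constructs the examples, and Section 6 combines the two. Monotonicity of variational constants in $p$ and Cantor sets of critical capacity appear in [14]. Our examples belong to the family of "Swiss cheese" constructions of [1, 9], and one of them uses the periodic holes of Cioranescu & Murat [3].

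## 2. Notation and preliminaries

Throughout, $N\ge2$, and $\Omega\subset\subset D$ are nonempty bounded open subsets of $\mathbb R^N$. A domain is a connected open set. We call $\Omega$ *topologically regular* if $\Omega=\operatorname{int}\overline\Omega$. Countable sets may be finite or empty, and intervals may be single points. We write $u_A$ for the mean of $u$ over $A$, and $tQ$ for the cube concentric with $Q$ and $t$ times as large. For $1<p<\infty$ put

$$H_p=W^{1,p}_0(\Omega),\qquad V_p=\{u\in W^{1,p}(\mathbb R^N):u=0\text{ a.e. outside }\overline\Omega\}.$$

Functions are extended by zero, so $H_p\subset V_p$. The set $\Omega$ is *$p$-stable* if $H_p=V_p$. This agrees with the formulation in [13, Remark 4.3] when $|\partial\Omega|=0$, as is the case in all our examples.

A *gauge* is a nondecreasing function $\omega:(0,1]\to(0,1]$ such that $\omega(r/2)/\omega(r)\to1$ as $r\to0$. We put $\omega_k=\omega(2^{-k})$. Then $\log(1/\omega_k)=o(k)$, and (5) is equivalent to $\sum_k\omega_k^{1/p-1/N}=\infty$.

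### 2.1. Capacity

For $F\subset\mathbb R^d$, let $\operatorname{cap}_pF$ be the infimum of $\|v\|^p_{W^{1,p}(\mathbb R^d)}$ over the functions $v\ge1$ near $F$. This set function is countably subadditive, and "q.e." means outside a set of zero capacity. We use the following facts [1, Chapter 6 and Theorem 9.1.3].

- Quasi every point is a Lebesgue point of $u\in W^{1,p}(\mathbb R^d)$. We write $u^*(x)=\lim_{r\to0}u_{B_r(x)}$.
- If $u_n\to u$ in $W^{1,p}$, then $u_n^*\to u^*$ q.e. along a subsequence.
- (Havin–Bagby.) For an open set $O$, a function $u\in W^{1,p}(\mathbb R^d)$ lies in the closure of $C_0^\infty(O)$ if and only if $u^*=0$ q.e. outside $O$.

By the first fact, if $u=0$ a.e. on a cube, or a.e. outside it, then $u^*=0$ q.e. on its boundary. The next two lemmas are classical. Their proofs are recalled in the Appendix.

**Lemma 2.1.** *Suppose that, for every large $k$, the set $F\subset\mathbb R^d$ is covered by $n_k\ge1$ balls of radius $2^{-k}$. If $\sum_k(n_k2^{-k(d-p)})^{-1/(p-1)}=\infty$, then $\operatorname{cap}_pF=0$.*

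**Lemma 2.2.** *Let $E\subset\mathbb R^d$ be compact and $u\in W^{1,p}(\mathbb R^d)$. If*
$$\liminf_{r\to0}\ r^{-p}\int_{\{\operatorname{dist}(x,E)<r\}}|u|^p\,dx<\infty,$$
*then $u^*=0$ q.e. on $E$.*

### 2.2. Cantor sets

Let $0<2\ell_{j+1}<\ell_j$ for $j\ge j_0$. Generation $j_0$ consists of one closed cube of side $\ell_{j_0}$ in $\mathbb R^d$. Each cube of generation $j$ has $2^d$ children of side $\ell_{j+1}$, placed at its corners. Let $E$ be the resulting Cantor set. By [1, Theorem 5.3.2], $\operatorname{cap}_pE>0$ if and only if

$$\sum_j\big(2^{dj}\ell_j^{d-p}\big)^{-\frac1{p-1}}<\infty\quad(1<p<d),\qquad\quad\sum_j2^{-\frac{dj}{d-1}}\log\frac1{\ell_j}<\infty\quad(p=d). \tag{6}$$

### 2.3. Convergence of sets

Closed subspaces $X_n$ of $W^{1,p}_0(D)$ *converge to $X$ in the sense of Mosco* if every element of $X$ is a strong limit of elements of $X_n$, and all weak limits of subsequences of elements of $X_n$ lie in $X$.

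Open sets $\Omega_n\subset D$ form a *topologically admissible perturbation* of $\Omega$ if there are compact sets $K_0\subset\Omega$ and $K_1$, with $\operatorname{cap}_pK_0=0$ and $|K_1|=0$, such that:

- each compact subset of $\Omega\setminus K_0$ lies in $\Omega_n$ for large $n$;
- each neighbourhood of $\overline\Omega\cup K_1$ contains $\Omega_n$ for large $n$.

Since $C_0^\infty(\Omega\setminus K_0)$ is dense in $H_p$, every element of $H_p$ is then a strong limit of elements of $W^{1,p}_0(\Omega_n)$. All weak limits lie in $V_p$. Hence $W^{1,p}_0(\Omega_n)$ converges to $H_p$ whenever $\Omega$ is $p$-stable.

An *outer approximation* is a sequence of open subsets of $D$ with $\overline\Omega\subset\Omega_n\subset\{\operatorname{dist}(x,\Omega)<1/n\}$. It can be chosen smooth, and it is topologically admissible for every $p$. Since $V_p\subset W^{1,p}_0(\Omega_n)$, its Mosco limit is $V_p$.

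## 3. Setting of the optimal control problem and the role of $p$-stability

For the OCP we take $p\ge2$ and $q=p/(p-1)$, and write $[\xi^{p-2}]=\operatorname{diag}(|\xi_1|^{p-2},\dots,|\xi_N|^{p-2})$. An *admissible class* $U_{ad}$ is a nonempty weakly-$*$ compact set of symmetric matrices in $L^\infty(D;\mathbb R^{N\times N})$ with the following properties:

- for a.e. $x$, the map $\xi\mapsto\mathcal U(x)[\xi^{p-2}]\xi$ is monotone and satisfies $\mathcal U(x)[\xi^{p-2}]\xi\cdot\xi\ge\alpha|\xi|^p$, with a common $\alpha>0$;
- the divergences of the columns lie in a fixed compact subset of $W^{-1,q}(D)$.

The classes of [13] are of this kind. The data are $f\in W^{-1,q}(D)$, $g,z_d\in L^p(D)$, and a bounded linear operator $B:L^q(D)\to L^p(D)$ with $\langle Bw,w\rangle\ge0$. As in the stability proof of [13], the Hammerstein equation and the cost are taken over $D$.

With $w=|z|^{p-2}z$, equation (2) becomes
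$$|w|^{q-2}w+Bw=g-B(|y|^{p-2}y).$$
The operator on the left is continuous, strictly monotone and coercive, hence bijective. Its inverse is continuous by the uniform convexity of $L^q$. So (2) has a unique solution $z$, which depends continuously on $y\in L^p(D)$. In particular, property $(\mathfrak B)$ of [13] holds.

For a closed subspace $X\subset W^{1,p}_0(D)$, we may pose (3) in weak form with solution and test functions in $X$. Let $y(\mathcal U,X)$ be its unique solution, and let $\mathcal I(X)$ be the infimum in (1). Triplets $(\mathcal U,y,z)$ carry the product of the weak-$*$ and weak topologies.

Following [13, Definition 5.1], the OCP is *Mosco-stable* along $\{\Omega_n\}$ if the optimal triplets for $\Omega_n$ are relatively compact, their cluster points are optimal for $\Omega$, and the optimal values converge to $\mathcal I(H_p)$.

**Proposition 3.1.** *The infimum $\mathcal I(X)$ is attained. If $X_n\to X$ in the sense of Mosco, then $\mathcal I(X_n)\to\mathcal I(X)$. Moreover, optimal triplets for $X_n$ are relatively compact, and their cluster points are optimal for $X$.*

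The proof is in the Appendix. The next lemma expresses the familiar principle that the right-hand side $1$ detects the energy space (compare [4]).

**Lemma 3.2.** *Let $\mathbf a(x,\xi)=\mathcal U(x)[\xi^{p-2}]\xi$ with $\mathcal U\in U_{ad}$, or let $\mathbf a(x,\xi)=|\xi|^{p-2}\xi$ with any $p>1$. Suppose that $y\in V_p$ satisfies*
$$\int\big(\mathbf a(x,\nabla y)\cdot\nabla v+|y|^{p-2}yv\big)\,dx=\int v\,dx\qquad\forall v\in V_p.$$
*Then $y\ge0$. If $y\in H_p$, then $V_p=H_p$.*

*Proof.* Testing with the negative part of $y$ gives $y\ge0$. Let $0\le u\in V_p$ and $k>0$. The function $ky$ solves the same problem with right-hand side $k^{p-1}$. Testing with $(u-ky)^+$ and using Young's inequality, we obtain
$$k^{p-1}\int(u-ky)^+dx+c\int_{\{u>ky\}}|\nabla(ky)|^p\,dx\le C\|u\|^p_{W^{1,p}}.$$
Hence $\min(u,ky)$ is bounded in $W^{1,p}$ and tends to $u$ in $L^1$ as $k\to\infty$. If $y\in H_p$, these functions lie in $H_p$ by the Havin–Bagby theorem, and so does their weak limit $u$. A general $u\in V_p$ is the difference of two nonnegative ones. ∎

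**Theorem 3.3.** *Let $p\ge2$, and let $U_{ad}$ be any admissible class.*

*(i) If $p\notin\mathcal P(\Omega)$, the OCP is Mosco-stable for all data along every topologically admissible perturbation.*

*(ii) If $p\in\mathcal P(\Omega)$, then for the data*
$$f=1,\qquad g=z_d=0,\qquad Bw\equiv\int_Dw\,dx \tag{7}$$
*and every outer approximation, $\lim_n\mathcal I(W^{1,p}_0(\Omega_n))>\mathcal I(W^{1,p}_0(\Omega))$.*

*Proof.* Part (i), which is the theorem of [13] in the present setting, follows from Section 2.3 and Proposition 3.1.

In (ii), the limit equals $\mathcal I(V_p)$. Let $\mathcal U$ be optimal for $V_p$, and put $y_V=y(\mathcal U,V_p)$ and $y_H=y(\mathcal U,H_p)$. Both are nonnegative, so $(y_H-y_V)^+\in H_p$. Testing both equations with this function gives $y_H\le y_V$. By Lemma 3.2, $y_H\ne y_V$.

For $y\ge0$, the solution of (2) is the constant $-t$, where $t\ge0$ and $t+|D|t^{p-1}=\int y^{p-1}dx$. The cost $|D|t^p$ is therefore strictly increasing in $\int y^{p-1}dx$. Hence $\mathcal I(H_p)<\mathcal I(V_p)$. ∎

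**Remark 3.1.** Unlike [13], we do not ask $B$ to have a right inverse. For $p=2$, part (ii) also holds with $B$ the identity, since then $z=-y/2$. For $p>2$, no bounded operator maps $L^q$ onto $L^p$: its adjoint would embed $L^q$, which does not have type 2, into $L^p$, which does.

## 4. Restrictions on the set of unstable exponents

The norm
$$\|u\|_{(p)}=\Big(\frac1{2|D|}\int_D(|\nabla u|^p+|u|^p)\,dx\Big)^{1/p}$$
is nondecreasing in $p$, by Jensen's inequality. Let $T_V(p)$ and $T_H(p)$ be the maxima of $\int u\,dx$ over the unit balls of $V_p$ and $H_p$ for this norm. Both functions are nonincreasing, and $T_H\le T_V$.

The maximizer in $V_p$ is unique. It is a positive multiple of the function $y$ of Lemma 3.2 with $\mathbf a=|\xi|^{p-2}\xi$. That lemma therefore gives
$$\mathcal P(\Omega)=\{p:\ T_H(p)<T_V(p)\}. \tag{8}$$

**Proposition 4.1.** *The set $\mathcal P(\Omega)$ is a countable union of intervals. If $\Omega$ is topologically regular, then $\mathcal P(\Omega)\subset(1,N]$. If it is also star-shaped, then $\mathcal P(\Omega)\subset(1,N-1]$.*

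*Proof.* By (8), a point of $\mathcal P(\Omega)$ at which $T_H$ and $T_V$ are continuous is an interior point of $\mathcal P(\Omega)$. So $\mathcal P(\Omega)$ is the union of an open set and a countable set.

Let $\Omega$ be topologically regular, so that its exterior is dense in $\mathbb R^N\setminus\Omega$. For $p>N$, each $u\in V_p$ is continuous and hence vanishes on $\mathbb R^N\setminus\Omega$. Thus $u\in H_p$.

Now let $\Omega$ also be star-shaped, let $p>N-1$, and let $u\in V_p$. Each exterior point is joined to infinity by a ray in the exterior. Hence every sphere centred at a point $x\in\partial\Omega$ meets the exterior in a nonempty relatively open set. Applying Morrey's inequality on almost every such sphere and integrating in the radius, we get
$$\int_{B_r(x)}|u|^p\le Cr^p\int_{B_r(x)}|\nabla u|^p.$$
A covering of bounded overlap shows that Lemma 2.2 applies with $E=\partial\Omega$. Thus $u\in H_p$. ∎

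We turn to condition (4). The gain over the isocapacitary argument comes from the next lemma. Different scales use different ranges of values of $|\nabla u|$, so their energy costs can be added.

**Lemma 4.2.** *Let $\Omega$ satisfy (4) with a gauge $\omega$. Let $1<p\le N$, $u\in V_p$ and $0<\delta<1$, and put*
$$F_\delta=\{x\in\partial\Omega:\ |u_{B_r(x)}|\ge\delta\ \text{ for all }0<r\le\delta\}.$$
*Let $n_k$ be the cardinality of a maximal $2^{-k}$-separated subset of $F_\delta$, $k\ge1$. If $p<N$, then*
$$\sum_kn_k\,2^{-k(N-p)}\,\omega_k^{1-p/N}<\infty. \tag{9}$$
*If $p=N$, then $n_k\le Ck^{N-1}$.*

*Proof.* Constants may depend on $\delta$ and $u$, but not on $k$. It suffices to consider $2^{-k}\le\delta$. Let $S=B_{2^{-k}}(x)$, with $x$ in the separated set. For fixed $k$, these balls have bounded overlap.

Let $p<N$, and put $\lambda_k=2^k\omega_k^{-1/N}$. Then $\lambda_{k+1}\ge2\lambda_k$ and $|S\setminus\overline\Omega|\ge c\lambda_k^{-N}$. Write $I_1h=h*|\cdot|^{1-N}$. By [6, Lemma 7.16],
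$$\delta\le|u-u_S|\le C\,I_1(|\nabla u|\chi_S)\qquad\text{a.e. on }S\setminus\overline\Omega.$$
We use the weak-type estimate [15, Chapter V]
$$|\{I_1h>t\}|\le C(\|h\|_s/t)^{Ns/(N-s)},\qquad 1\le s<N.$$
Fix $s\in(p,N)$ and split $|\nabla u|\chi_S$ at the level $\lambda_k$. The potential of one of the two parts is at least $c\delta$ on half of $S\setminus\overline\Omega$. Apply the estimate with exponent $1$ to the large part and with exponent $s$ to the small part. We find that
$$\int_{S\cap\{|\nabla u|>\lambda_k\}}|\nabla u|\ge c\lambda_k^{1-N}\qquad\text{or}\qquad\int_{S\cap\{|\nabla u|\le\lambda_k\}}|\nabla u|^s\ge c\lambda_k^{s-N}.$$
In either case $\int_S\Psi(|\nabla u|/\lambda_k)\ge c\lambda_k^{-N}$, where $\Psi(t)=\min(t,t^s)$. Summing over the balls gives
$$n_k\lambda_k^{p-N}\le C\int_{\mathbb R^N}\lambda_k^p\,\Psi(|\nabla u|/\lambda_k)\,dx.$$
Since $\lambda_{k+1}\ge2\lambda_k$ and $1<p<s$,
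$$\sum_k\lambda_k^p\Psi(t/\lambda_k)=t\sum_{\lambda_k<t}\lambda_k^{p-1}+t^s\sum_{\lambda_k\ge t}\lambda_k^{p-s}\le Ct^p.$$
Hence $\sum_kn_k\lambda_k^{p-N}<\infty$, which is (9).

For $p=N$ we use Trudinger's inequality [6, Lemmas 7.13 and 7.16]:
$$\int_S\exp\bigg[\Big(\frac{|u-u_S|}{C\|\nabla u\|_{L^N(S)}}\Big)^{N/(N-1)}\bigg]dx\le C|S|.$$
Restricting the integral to $S\setminus\overline\Omega$ yields
$$\int_S|\nabla u|^N\ge c\,(1+\log(1/\omega_k))^{1-N}\ge ck^{1-N}.$$
Summation over the balls completes the proof. ∎

**Proposition 4.3.** *Let $\Omega$ satisfy (4) with a gauge $\omega$. Then $\mathcal P(\Omega)$ is a countable subset of*
$$\Pi_\omega=\Big\{p\in(1,N):\ \int_0^1\omega(r)^{\frac1p-\frac1N}\frac{dr}r<\infty\Big\}.$$

*Proof.* Condition (4) implies topological regularity, so all $p>N$ are stable. Let $p\le N$ and $u\in V_p$. The boundary points at which $u^*$ exists and is nonzero lie in $\bigcup_{m\ge2}F_{1/m}$. To prove that $u\in H_s$ for some $1<s\le p$, it thus suffices to show that every nonempty $F_\delta$ has zero $s$-capacity.

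**Step 1.** If $p=N$, then $\sum_kn_k^{-1/(N-1)}=\infty$ by Lemma 4.2, and Lemma 2.1 applies. If $p<N$, put $e_k=n_k2^{-k(N-p)}$. By Hölder's inequality,
$$\sum_k\omega_k^{\frac1p-\frac1N}\le\Big(\sum_ke_k\omega_k^{1-p/N}\Big)^{1/p}\Big(\sum_ke_k^{-1/(p-1)}\Big)^{(p-1)/p}.$$
The first factor is finite by (9). For $p\notin\Pi_\omega$ the second must be infinite, and Lemma 2.1 applies again. Thus $\mathcal P(\Omega)\subset\Pi_\omega$.

**Step 2.** Let $1<s<p<N$. By (9),
$$n_k2^{-k(N-s)}\le C2^{-k(p-s)}\omega_k^{-1}\to0,$$
so $\operatorname{cap}_sF_\delta=0$. Hence $V_p\subset H_s$, and $T_V(p)\le T_H(s)\le T_V(s)$. Letting $p\downarrow s$ and using (8), we see that $s\notin\mathcal P(\Omega)$ whenever $T_V$ is continuous at $s$. A monotone function has only countably many discontinuities. ∎

## 5. Domains with prescribed unstable exponents

A *block* in $\mathbb R^d$, $d\ge2$, consists of a Cantor set $E$ of measure zero and a bounded union $G$ of open cubes, called *holes*, such that:

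- the closures of the holes are disjoint from each other and from $E$;
- the holes form a locally finite family in $\mathbb R^d\setminus E$, and $E\subset\overline G$.

Let $P(G)$ be the set of $p\in(1,d]$ for which some $u\in W^{1,p}(\mathbb R^d)$ vanishes a.e. on $G$, while $u^*$ does not vanish q.e. on $E$. Clearly $p\notin P(G)$ if $\operatorname{cap}_pE=0$.

**Lemma 5.1.** *Suppose that for each hole $Q$ there is a Lipschitz function $v_Q$ equal to $1$ on $Q$. Assume that the supports are pairwise disjoint, avoid $E$, and lie in a bounded set. If $\sum_Q\|v_Q\|^b_{W^{1,b}}<\infty$ for some $b\in(1,d]$, then $P(G)$ contains every $p\in(1,b]$ with $\operatorname{cap}_pE>0$.*

*Proof.* Take $\zeta\in C_0^\infty$ equal to $1$ on $E$ and on all the supports, and put $u=\zeta-\sum_Qv_Q$. Then $u=0$ on $G$. The partial sums are continuous, equal $1$ on $E$, and converge to $u$ in $W^{1,p}$ for $p\le b$. Hence $u^*=1$ q.e. on $E$. ∎

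For a hole $Q$ of side $h\le1$, the *standard cut-off* is supported in $2\overline Q$ and satisfies $\|v_Q\|^b_{W^{1,b}}\le Ch^{d-b}$.

### 5.1. A block for an interval

**Proposition 5.2.** *For $1<a\le b\le d$ there is a block with $P(G)=[a,b]$.*

*Proof.* Starting from a large $j_0$, take
$$\ell_j=\big(2^{-dj}j^{2(a-1)}\big)^{1/(d-a)}\ \text{ if }a<d,\qquad\ell_j=2^{-j^2}\ \text{ if }a=d.$$
Then $|E|=0$. By (6), for $p\le d$ we have $\operatorname{cap}_pE>0$ exactly when $p\ge a$.

Enumerate as $W_i$, $i\ge2d$, the Whitney cubes of $\mathbb R^d\setminus E$ with side $s_i\le1$. They cover all points outside $E$ that are close enough to $E$, and $s_i$ is comparable with $\operatorname{dist}(W_i,E)$.

If $b=d$, place one hole at the centre of each $W_i$. Points have zero $d$-capacity, so a small enough hole has a cut-off supported inside $W_i$ with $\|v_Q\|^d_{W^{1,d}}\le2^{-i}$. Lemma 5.1 gives $P(G)=[a,d]$.

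Let $b<d$. Put
$$M_i=2^{i^2},\qquad\eta_i=(2^{-i}M_i^{-b})^{1/(d-b)}\le\tfrac14.$$
Divide $W_i$ into $M_i^d$ equal cells, and place a concentric hole of relative side $\eta_i$ in each cell. The standard cut-offs satisfy
$$\sum_{Q\subset W_i}\|v_Q\|^b_{W^{1,b}}\le CM_i^d(\eta_is_i/M_i)^{d-b}\le C2^{-i}.$$
Hence $P(G)\cap(1,b]=[a,b]$.

Finally, let $b<p\le d$, and let $u\in W^{1,p}$ vanish on $G$. Rescale a cell to the unit cube $Y$. There $W^{1,p}(Y)\subset L^m(Y)$ with $m=pd/(d-b)$. Since $u$ vanishes on a set of measure $\eta_i^d$,
$$|u_Y|\le\eta_i^{-d/m}\|u-u_Y\|_{L^m(Y)}\le C\eta_i^{(b-d)/p}\|\nabla u\|_{L^p(Y)}.$$
We add Poincaré's inequality, scale back and sum over the cells:
$$\int_{W_i}|u|^p\le C\Big(\frac{s_i}{M_i}\Big)^p\eta_i^{b-d}\int_{W_i}|\nabla u|^p=Cs_i^p\,2^iM_i^{b-p}\int_{W_i}|\nabla u|^p.$$
The numbers $2^iM_i^{b-p}$ are bounded. Summing over the cubes that meet $\{\operatorname{dist}(x,E)<r\}$ and applying Lemma 2.2, we get $u^*=0$ q.e. on $E$. ∎

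### 5.2. A block with large holes for a single exponent

Fix a gauge $\omega$ and $a\in\Pi_\omega$. Define
$$\sigma_j=\omega_j^{\frac1a-\frac1N},\qquad\tau=2^{-\frac N{N-a}},\qquad\ell_j=\tau^j\sigma_j^{-\frac{a-1}{N-a}},\qquad h_j=\omega_j^{1/N}\ell_{j-1}.$$
Then $\sum_j\sigma_j<\infty$, $\ell_{j+1}/\ell_j\to\tau<1/2$, and $h_j/\ell_j\to0$. For any sufficiently large $j_0$ we therefore have
$$\ell_j\le\ell_{j-1},\qquad2\ell_{j+1}+3h_j<\ell_j,\qquad4N\ell_{j-1}\le2^{-j}\qquad(j\ge j_0). \tag{10}$$
Let $E\subset\mathbb R^N$ be the Cantor set with sides $\ell_j$, $j\ge j_0$. At the centre of every cube of generation $j$, place a hole of side $h_j$. By (10), the doubled hole avoids the children of that cube. We obtain a block.

**Proposition 5.3.** *This block satisfies $P(G)=\{a\}$. Moreover,*
$$|B_r(x)\cap G|\ge(4N)^{-N}\omega(r)r^N\qquad\text{for }x\in\partial G,\ 0<r\le4\ell_{j_0}. \tag{11}$$

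*Proof.* **Step 1: $p\le a$.** We have $2^{Nj}\ell_j^{N-a}=\sigma_j^{1-a}$, so $\operatorname{cap}_aE>0$ by (6). For $p<a$ we have $2^{Nj}\ell_j^{N-p}\to0$, so $\operatorname{cap}_pE=0$. The standard cut-offs satisfy
$$\sum_Q\|v_Q\|^a_{W^{1,a}}\le C\sum_j2^{Nj}h_j^{N-a}\le C\sum_j\sigma_j^{1-a}\omega_j^{1-a/N}=C\sum_j\sigma_j<\infty.$$
Thus $P(G)\cap(1,a]=\{a\}$.

**Step 2: $a<p\le N$.** Put $t_j=(2^{Nj}\ell_j^{N-p})^{-1/p}$. Then $t_{j+1}/t_j\to\tau^{(p-a)/p}<1$. Consequently $\sum_{i\ge j}t_i\le Ct_j$ and $t_i/\omega_i\to0$.

Let $u\in W^{1,p}$ vanish on $G$. Let $R$ be a cube of generation $i$, and let $R'$ be one of its children. The hole of $R$ occupies a fraction at least $\omega_i$ of its volume. Poincaré's inequality gives
$$|u_{R'}-u_R|+\omega_i|u_R|\le C\ell_i^{1-N/p}\|\nabla u\|_{L^p(R)}.$$
Fix a cube $S$ of generation $j$. For $i\ge j$, let $m_i$ be the arithmetic mean of $u_R$ over the $2^{N(i-j)}$ cubes $R\subset S$ of generation $i$. Averaging the last inequality and using Hölder's inequality, we obtain
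$$|m_{i+1}-m_i|+\omega_i|m_i|\le C\,t_i\,2^{Nj/p}\|\nabla u\|_{L^p(S)}.$$
Hence $m_i\to0$, and summation over $i\ge j$ gives
$$|u_S|=|m_j|\le C\ell_j^{1-N/p}\|\nabla u\|_{L^p(S)}.$$
It follows that $\int_{3S}|u|^p\le C\ell_j^p\int_{3S}|\nabla u|^p$. For fixed $j$, the cubes $3S$ have bounded overlap and cover the $\ell_j$-neighbourhood of $E$. By Lemma 2.2, $p\notin P(G)$.

**Step 3: density.** Choose $j>j_0$ with $4N\ell_j<r\le4N\ell_{j-1}$. If $x$ lies in a cube of generation $j$, then $B_r(x)$ contains the hole of that cube. Otherwise $x$ lies on the boundary of a hole of an earlier generation, whose side is at least $h_j$. In both cases $B_r(x)\cap G$ contains a cube of side $h_j$. Since $r\le2^{-j}$ by (10),
$$h_j^N=\omega_j\ell_{j-1}^N\ge\omega(r)\big(r/(4N)\big)^N.\qquad∎$$

### 5.3. Assembling the blocks

Let $(E_i,G_i)$, $i=1,2,\dots$, be countably many blocks in $\mathbb R^d$. We place $\overline{G_i}$ in a closed cube $R_i$ with side $\rho_i\le4^{-i-2}$ and centre $(2^{-i},\frac12,\dots,\frac12,\frac32\rho_i)$. The blocks of Section 5.1 are scaled to fit. For those of Section 5.2 we do not rescale: we take $j_0$ large and let $R_i$ be the initial cube.

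The cubes $2R_i$ are disjoint, lie in $(0,1)^d$, and can accumulate only at one point of its boundary. Put $G=\bigcup_iG_i$ and $P=\bigcup_iP(G_i)$.

**Proposition 5.4.** *If $d=N$, then $\Omega=(0,1)^N\setminus\overline G$ is a topologically regular domain with $|\partial\Omega|=0$ and $\mathcal P(\Omega)=P$. If all the blocks come from Section 5.2 with the same gauge $\omega$, then $\Omega$ satisfies (4).*

*Proof.* The set $\bigcup_iE_i$ is relatively closed and totally disconnected, so it does not separate the open cube. Removing a locally finite family of disjoint closed cubes from what remains preserves connectedness. Every point outside $\Omega$ is a limit of exterior points, and $|\partial\Omega|=0$.

By Proposition 4.1 we need only consider $p\le N$. If $u\in V_p$, then $u^*=0$ q.e. on the closed holes and outside $(0,1)^N$. For $p\notin P$ the same holds on every $E_i$, so $u\in H_p$. For $p\in P(G_i)$, take a function as in the definition of $P(G_i)$, and multiply it by a smooth cut-off supported in $2R_i$ and equal to $1$ near $R_i$. The product lies in $V_p\setminus H_p$.

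To verify (4), suppose first that $x\in\partial(0,1)^N$, or that $x\in R_i$ and $r\ge4\rho_i$. Then the exterior of the unit cube fills a fixed fraction of $B_r(x)$. In the remaining case we use (11), whose constant does not depend on $i$. ∎

**Proposition 5.5.** *If $d=N-1\ge2$, there is a topologically regular star-shaped domain $\Omega\subset\mathbb R^N$ with $|\partial\Omega|=0$ and $\mathcal P(\Omega)=P$.*

*Proof.* The map $\Phi(x',t)=t(x',1)/|(x',1)|$ is a diffeomorphism of $\mathbb R^d\times(0,\infty)$ onto a half-space. Put
$$\Omega=B_2(0)\setminus\Phi\big(\overline G\times[1,\infty)\big).$$
This set is open, star-shaped with respect to $0$, and topologically regular. Its boundary has measure zero. By Proposition 4.1 we need only consider $p\le d$.

Let $Z$ be the closure of $C_0^\infty(\mathbb R^d\setminus\overline G)$ in $W^{1,p}(\mathbb R^d)$. The accumulation point of the blocks has zero capacity. The preceding proof therefore shows that $p\notin P$ exactly when every $v\in W^{1,p}(\mathbb R^d)$ vanishing on $G$ lies in $Z$.

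Let $p\in P$. Take a compactly supported $v\notin Z$ that vanishes on $G$, and take $0\ne\chi\in C_0^\infty(1,2)$. The formula $u(\Phi(x',t))=v(x')\chi(t)$ defines a function $u\in V_p$. If $u$ were a limit of functions in $C_0^\infty(\Omega)$, Fubini's theorem would give $v\in Z$. Thus $p\in\mathcal P(\Omega)$.

Let $p\notin P$ and $u\in V_p$. For $\zeta\in C_0^\infty(\mathbb R^d\times(1,3))$, the function $w=\zeta\,(u\circ\Phi)$ vanishes on $G\times\mathbb R$. Its Fourier coefficients in $t\in(0,2\pi)$ belong to $W^{1,p}(\mathbb R^d)$ and vanish on $G$, so they lie in $Z$. The Fejér means converge to $w$ in $W^{1,p}(\mathbb R^d\times(0,2\pi))$. Hence $w$ is a limit of smooth functions vanishing near $\overline G\times\mathbb R$.

As $\zeta$ is arbitrary, $u^*=0$ q.e. on $\Phi(\overline G\times(1,3))$. For $\lambda>1$, the function $u(\lambda\,\cdot)$ therefore vanishes q.e. outside $\Omega$ and belongs to $H_p$. Letting $\lambda\downarrow1$ gives $u\in H_p$. ∎

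## 6. Mosco-stability as a function of the exponent

We can now state the main results.

**Theorem 6.1.** *Let $N\ge2$ and $P\subset(1,\infty)$.*

*(i) There is a bounded, topologically regular domain $\Omega\subset\mathbb R^N$ with $\mathcal P(\Omega)=P$ if and only if $P$ is a countable union of intervals (possibly points) contained in $(1,N]$.*

*(ii) Such a domain can be chosen star-shaped if and only if, in addition, $P\subset(1,N-1]$.*

*Proof.* Necessity is Proposition 4.1. For $P=\emptyset$ take a cube. Otherwise, write $P$ as a countable union of compact intervals. Apply Proposition 5.2 to each of them, and then Proposition 5.4 or 5.5. ∎

**Theorem 6.2.** *Let $N\ge2$, let $\omega$ be a gauge, and let $P\subset(1,\infty)$. There is a bounded domain $\Omega\subset\mathbb R^N$ satisfying (4) with $\mathcal P(\Omega)=P$ if and only if $P$ is countable and every $p\in P$ satisfies*
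$$p<N,\qquad\int_0^1\omega(r)^{\frac1p-\frac1N}\,\frac{dr}r<\infty.$$

*Proof.* Necessity is Proposition 4.3. For sufficiency, apply Proposition 5.3 to each $a\in P$, and then Proposition 5.4. ∎

Combining these theorems with Theorem 3.3, we obtain the following.

**Corollary 6.3.** *Let $P\subset[2,N]$ be a countable union of intervals. There exist a bounded, topologically regular domain $\Omega$ and one sequence of smooth open sets $\Omega_n$, topologically admissible for every $p$, such that the following holds for every $p\ge2$ and every admissible class $U_{ad}$.*

- *If $p\notin P$, problem (1)–(3) is Mosco-stable for all data along all topologically admissible perturbations.*
- *If $p\in P$, then for the data (7) the optimal values on $\Omega_n$ converge to a number strictly larger than the optimal value on $\Omega$.*

*No other subset of $[2,\infty)$ arises in this way. The domain can be chosen star-shaped exactly when $P\subset[2,N-1]$. For a given gauge $\omega$, it can be chosen to satisfy (4) exactly when $P$ is a countable subset of $\Pi_\omega$.*

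**Remark 6.1.** For $\omega(r)=(\log(e/r))^{-\gamma}$ with $\gamma>0$, we have $\Pi_\omega=\{p:1<p<N\gamma/(N+\gamma)\}$. Condition (4) then guarantees $p$-stability for all $p>1$ with $p\ge N\gamma/(N+\gamma)$, including the endpoint. Below this threshold the unstable exponents may be dense, but they are always countable.

## 7. Appendix

### 7.1. Proof of Lemma 2.1

Put $e_k=n_k2^{-k(d-p)}$ and $\Sigma_m=\sum_{k=k_0}^me_k^{-1/(p-1)}$, with $k_0$ large and fixed. Let $\psi$ be the continuous function that equals $1$ on $[0,2^{-m-1}]$, vanishes on $[2^{-k_0},\infty)$, and decreases linearly by $\theta_k=e_k^{-1/(p-1)}/\Sigma_m$ on $[2^{-k-1},2^{-k}]$ for $k_0\le k\le m$.

The function $v=\psi(\operatorname{dist}(\cdot,F))$ equals $1$ near $F$. The $2^{-k}$-neighbourhood of $F$ has measure at most $Cn_k2^{-kd}$, so
$$\int|\nabla v|^p\le C\sum_k\theta_k^pe_k=C\Sigma_m^{1-p}\to0\qquad(m\to\infty).$$
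The supports stay bounded, so $\|v\|_p\to0$ as well. ∎

### 7.2. Proof of Lemma 2.2

Put $\zeta_r=\min\{1,(2\operatorname{dist}(\cdot,E)/r-1)^+\}$. The functions $\zeta_ru$ vanish near $E$. Along a sequence $r\to0$, they are bounded in $W^{1,p}$ and tend to $u$ in $L^p$. The subspace $\{v:v^*=0\text{ q.e. on }E\}$ is closed, hence weakly closed, and so contains $u$. ∎

### 7.3. Proof of Proposition 3.1

Let $\mathcal U_n\to\mathcal U$ weakly-$*$ in $U_{ad}$, and denote the columns of $\mathcal U_n$ by $u_{n,i}$. For $h\in C_0^\infty(D;\mathbb R^N)$, the sequence
$$\operatorname{div}(\mathcal U_nh)=\sum_i\big(h_i\operatorname{div}u_{n,i}+u_{n,i}\cdot\nabla h_i\big)$$
is relatively compact in $W^{-1,q}(D)$. It therefore converges strongly to $\operatorname{div}(\mathcal Uh)$. By density, the same holds for all $h\in L^q(D;\mathbb R^N)$. Writing $A(\mathcal U,y)$ for the left side of (3), we conclude that $A(\mathcal U_n,v_n)\to A(\mathcal U,v)$ strongly whenever $v_n\to v$ strongly in $W^{1,p}_0(D)$.

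The states $y_n=y(\mathcal U_n,X_n)$ are bounded by coercivity. Let $y\in X$ be the weak limit of a subsequence. Given $v\in X$, choose $v_n\in X_n$ with $v_n\to v$. Monotonicity gives $\langle f-A(\mathcal U_n,v_n),y_n-v_n\rangle\ge0$, and hence
$$\langle f-A(\mathcal U,v),y-v\rangle\ge0.$$
Taking $v=y\pm tw$ with $w\in X$ and letting $t\downarrow0$, we find $y=y(\mathcal U,X)$. Thus the whole sequence $y_n$ converges weakly in $W^{1,p}_0(D)$ and strongly in $L^p(D)$. The solutions of (2) and the costs converge as well.

With $X_n=X$, this and the compactness of $U_{ad}$ show that $\mathcal I(X)$ is attained. In general, using an optimal control for $X$ in every $X_n$ gives $\limsup\mathcal I(X_n)\le\mathcal I(X)$. Every subsequence of optimal triplets for $X_n$ has a further subsequence that converges, together with its costs, to an admissible triplet for $X$. That triplet must be optimal, and $\mathcal I(X_n)\to\mathcal I(X)$. ∎
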